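# Thermodynamic Construction of the Parisi Order Parameter in Generic Gaussian Spin Glasses of Arbitrary Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nakajima and Hukushima proposed that one-step replica symmetry breaking (1RSB) follows, whatever the microscopic model, from the monotonicity of $n^{-1}\log\mathbb EZ^n$ in the replica number $n$. We prove this for Gaussian spin glasses on an arbitrary finite configuration space, along any sequence of sizes for which the free energy converges. We assume a transitive gauge symmetry and a generic covariance, one that contains all high powers of the overlap with nonzero but arbitrarily small coefficients. The monotonicity breaking point $n_m$ then equals the probability of zero overlap. If $0<n_m<1$ and replica symmetry holds above $n_m$, the equilibrium state is exactly 1RSB with parameter $n_m$. We also obtain the whole Parisi function from the dependence on $n$, and the slope of the mean complexity. The formula for the Parisi function needs no symmetry. For almost all coefficients it remains true when the Gaussian term is added to a system such as a finite-connectivity spin glass.

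## I. INTRODUCTION

Parisi's theory describes a spin glass by a function $q(x)$, whose argument first appears as the size of a block in a matrix of $n\to0$ replicas [1]. The resulting free energy has been proved correct for fully connected models [2,3] and recently for a class of diluted ones [4]. These proofs depend on the mean-field form of the Hamiltonian.

Nakajima and Hukushima [5,6] suggested a different origin for the first step of the breaking (see also [7]). The function $n^{-1}\log\mathbb EZ^n$ is monotone, and if its derivative vanishes at a point $n_m$, it is constant on $[0,n_m]$. Stopping the replica symmetric (RS) solution there reproduces the 1RSB solution, with $n_m$ as the breaking parameter. They argued that this mechanism should not depend on the model, even outside mean-field theory. They also raised the possibility of a macroscopic formulation of RSB, and left open how such an approach could yield the complexity.

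For mixed $p$-spin models, the relation between $n_m$ and the Parisi measure can be read off from Talagrand's formula for fractional moments [8]. Pei [9] has recently shown, given that formula, that the atom of the Parisi measure at zero is the initial slope of the large-deviation rate. This route requires solving the model first, so it does not show whether the mechanism is general.

Here we prove that it is general, for gauge-invariant Gaussian systems with generic covariance, and we use no formula for the free energy. The configuration space and the overlap are arbitrary. The class includes nonconvex multi-species models and Gaussian models on any lattice or hypergraph, each after an arbitrarily weak long-range term is added. Genericity alone gives $n_m\le\mathbb P(q=0)$, and gauge invariance alone gives the opposite inequality. Examples show that neither assumption can be dropped.

Several tools are borrowed.

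- Long-range perturbations were used to probe short-range systems in [10], and partial annealing appears in [11].
- Theorem 1 uses Panchenko's ultrametricity and synchronization [12,13], with a cascade coupled to the system as in Mourrat's work [14].
- Aronow and Lopatto [15] condition on a sampled configuration, and use the resulting log-concavity, in the Sherrington–Kirkpatrick model. Lemma 2 starts from this observation.
- The interpolation in Lemma 3 is in the spirit of [16], and the shift in Sec. III D is a finite-size form of the invariance principle of [12].

Section II defines the systems and states the results. Section III contains the proofs, and Sec. IV discusses their scope. A standard argument based on the Ghirlanda–Guerra identities is given in the Appendix.

## II. MODEL AND REPLICA ANALYSIS

### A. Preliminary

Let $X=-\beta H$ be a random function on a finite set $\Omega=\Omega_N$, and put $Z=\sum_\sigma e^{X(\sigma)}$ and $G(\sigma)=e^{X(\sigma)}/Z$. Brackets $\langle\cdot\rangle$ average over independent replicas $\sigma^1,\sigma^2,\dots$ drawn from $G$. Define

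$$L(n)=\log\mathbb EZ^n,\qquad \psi_N(n)=\frac{L(n)}{nN},\qquad \psi_N(0)=\frac1N\mathbb E\log Z .$$

The function $\phi$ of [6] is $-\psi_N/\beta$.

We write $\mathbb E_n$ for the disorder average with weight $Z^n/\mathbb EZ^n$. The relative entropy of this ensemble with respect to the original one is

$$I(n)=nL'(n)-L(n)=Nn^2\psi_N'(n).\tag{1}$$

It is nonnegative and nondecreasing for $n\ge0$. These are the two thermodynamic constraints of [5,6]. The monotonicity breaking point is

$$n_m=\sup\{n\in[0,1]:\ \psi_N(n)-\psi_N(0)\to0\}.$$

### B. Model

Attach to each configuration a unit vector $v(\sigma)$ in some Euclidean space. The overlap is $R(\sigma,\tau)=v(\sigma)\cdot v(\tau)$, and $R_{\ell\ell'}=R(\sigma^\ell,\sigma^{\ell'})$. Given a set $\mathcal P$ of positive integers and $b\in\ell^2(\mathcal P)$, both independent of $N$, let

$$X=X_0+\sum_{p\in\mathcal P}b_pX_p,\qquad \mathbb EX_p(\sigma)X_p(\tau)=NR(\sigma,\tau)^p,\qquad \xi(t)=\sum_pb_p^2t^p .$$

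The $X_p$ are independent centered Gaussian fields. The term $X_0$ is independent of them and is a function of finitely many independent variables. We assume

$$\mathbb E\sum_\sigma e^{X_0}<\infty,\qquad \mathbb E\log\sum_\sigma e^{X_0}=O(N),\qquad \sum_i\mathbb E\|X_0-X_0^{(i)}\|_\infty^2=o(N^2),\tag{2}$$

where $X_0^{(i)}$ is obtained by resampling the $i$th variable. The $\pm J$ model of [6] satisfies (2).

Let $\mu_{N,n}$ be the law of $R_{12}$ under $\mathbb E_n\langle\cdot\rangle$, and let $\mu_N=\mu_{N,0}$. The system is *RS at $n$* if the variance of $\mu_{N,n}$ tends to zero.

The functions $f_N(b)=\psi_N(0)$ are convex and locally Lipschitz, uniformly in $N$. Every sequence of sizes therefore has a subsequence along which $f_N\to f$ pointwise on $\ell^2(\mathcal P)$. We work along such a sequence and consider two conditions.

**Generic.** The set $\mathcal P$ contains all sufficiently large integers, every $b_p$ is nonzero, and every partial derivative $\partial f/\partial b_p$ exists at $b$.

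**Homogeneous.** We have $X_0=0$, and a group of permutations of $\Omega$ preserving $R$ acts transitively.

By convexity and Fubini's theorem, the partial derivatives exist almost surely when the $b_p$ are drawn independently from continuous laws. In a homogeneous system they exist everywhere (Sec. III C).

For example, take any hypergraph, and let $v(\sigma)$ be the normalized vector of the products $\prod_{i\in e}\sigma_i$ over its edges $e$. Then $X_1$ is the Gaussian spin glass on that hypergraph and $R$ is its link overlap. Gauge transformations make the system homogeneous. Arbitrarily small coefficients $b_p$ at large $p$ make it generic.

### C. Results

Split the Gaussian part into a quenched fraction $1-s$ and an annealed fraction $s$. That is, replace $X_p$ by $\sqrt{1-s}\,X_p+\sqrt s\,X_p'$, where the $X_p'$ are independent copies. With $\mathbb E'$ averaging only over these copies, define

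$$\psi_N(n,s)=\frac1{nN}\,\mathbb E\log\mathbb E'Z^n .$$

Jensen's inequality gives

$$\psi_N(0)\le\psi_N(n,s)\le\psi_N(n).\tag{3}$$

**Theorem 1 (Parisi function).** *In a generic system, $\mu_N$ converges weakly to a measure $\mu$ on $[0,1]$. Let $q(x)$ be its quantile function. For $0<n<1$,*

$$\lim_{s\downarrow0}\ \limsup_{N\to\infty}\left|\frac{\psi_N(n,s)-\psi_N(0)}{s}-\frac12\int_0^n\xi(q(x))\,dx\right|=0.\tag{4}$$

*In particular, $\liminf_N[\psi_N(n)-\psi_N(0)]>0$ whenever $n>\mu(\{0\})$, so that $n_m\le\mu(\{0\})$.*

Parisi's variable $x$ is thus a replica number. Differentiating the response in (4) with respect to $n$ gives $\xi(q(n))/2$ wherever $q$ is continuous, and each jump of $q$ appears as a kink.

The next statement holds at finite size and needs no genericity.

**Theorem 2 (orthogonal states force a plateau).** *In a homogeneous system, suppose that $\mu_N\{\xi\le\delta\}\ge m$. For $0<n<\theta<m$,*

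$$\psi_N'(n)\le\frac{\theta\delta}{\theta-n}+\frac{1}{Nn(\theta-n)}\log\frac{m+\theta}{m-\theta}.\tag{5}$$

*Consequently $n_m\ge\lim_{\delta\downarrow0}\liminf_N\mu_N\{\xi\le\delta\}$.*

Our main result combines the two conditions.

**Theorem 3 (thermodynamic construction).** *Let the system be homogeneous and generic.*

*(a) We have $n_m=\mu(\{0\})$. Moreover, for $0<n<1$,*

$$\limsup_{N\to\infty}\,[\psi_N(n)-\psi_N(0)]\le\frac12\int_0^n\xi(q(x))\,dx.\tag{6}$$

*(b) Let $0\le n<1$. If $n\le n_m$, then $n\delta_0+(1-n)\mu_{N,n}\to\mu$. If $n>n_m$, then $\mu_{N,n}\{\xi\le\delta\}\to0$ for some $\delta>0$.*

*(c) Suppose that $n_m<1$ and that the system is RS at each point of a sequence $n_j\downarrow n_m$. Then*

$$\mu=n_m\delta_0+(1-n_m)\delta_{q_1}\qquad\text{for some }q_1>0 .$$

*If also $n_m>0$, the overlap array converges to that of states with Poisson–Dirichlet weights of parameter $n_m$. The overlap is $q_1$ within a state and $0$ between states.*

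*(d) If $n_m<1$, then*

$$\lim_{y\downarrow0}\limsup_{N\to\infty}\left|\frac1{yN}\log\mathbb P(\log Z\ge\mathbb E\log Z+yN)+n_m\right|=0 .$$

By (c), an equilibrium state with two or more steps of breaking, or with full RSB, requires replica symmetry to fail on a whole interval just above $n_m$. The constant in (6) is optimal, since equality holds when $\Omega$ is a single point.

To count states, fix $0<r<1$ and draw $k$ replicas. Let $\mathcal R_k$ be the number of replicas whose overlap with every earlier one is at most $r$. Let $\mathcal D_k\ge\mathcal R_k$ be the largest number of replicas whose mutual overlaps are all at most $r$. In an ultrametric sample, both equal the number of distinct clusters found.

**Theorem 4 (complexity).**

*(a) In a homogeneous system, $\mathbb E\langle\mathcal R_k\rangle\le2k^{\mu_N([-1,r])}$ for all $N$ and $k$.*

*(b) In a generic system, suppose that $\mu(\{r\})=0$ and $x=\mu([0,r])>0$. For every $\eta>0$ there is $\epsilon_0>0$ with the following property. If $0<\epsilon<\epsilon_0$ and $k=\lceil e^{\epsilon N}\rceil$, then $\mathbb E\langle\mathcal R_k\rangle\ge k^{x-\eta}$ for large $N$, and $\mathcal D_k\ge k^{x-\eta}$ with probability tending to one.*

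A sample of $e^{\epsilon N}$ replicas explores the states of weight down to $e^{-\epsilon N}$. Under both conditions, the mean number of states found is therefore $e^{N(x\epsilon+o(\epsilon))}$, and $x\to n_m$ as $r\downarrow0$. This is a form of Monasson's relation between the slope of the complexity and the breaking parameter [17]. The multiple-valley and localization theorems of [18–20] do not identify this exponent.

Two examples show that both conditions are needed in Theorem 3(a). Each uses the frozen random energy model (REM), for which $R(\sigma,\tau)=\mathbf 1\{\sigma=\tau\}$ and $n_m=\mu(\{0\})=m\in(0,1)$.

- The product of two independent copies, with the averaged overlap, is homogeneous but not generic. It has $n_m=m$ and $\mu(\{0\})=m^2$.
- A single REM is generic, because $R^p=R$. Add one configuration with $X_0=N(f-\eta)$. The system stays generic and $\mu$ is unchanged. However, $\psi_N(n)\ge f-\eta+n\xi(1)/2$, so $n_m\le2\eta/\xi(1)$.

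## III. PROOF OF THE THEOREMS

### A. Partial annealing

We prove Theorem 1. Fix $0<n<1$. For $a,c\in\ell^2(\mathcal P)$, let $Z(a,c)$ be the partition function of $X_0+\sum a_pX_p+\sum c_pX_p'$, and put

$$\Psi_N(a,c)=\frac1{nN}\mathbb E\log\mathbb E'Z(a,c)^n .$$

This function is convex, and Jensen's inequality gives

$$0\le\Psi_N(a,c)-f_N(a)\le|c|^2/2.\tag{7}$$

Let $(w_\alpha)$ be a Poisson process on $(0,\infty)$ with intensity $nw^{-1-n}dw$. Give each $\alpha$ its own copy $X'^\alpha$ of the primed fields, and call the resulting partition function $Z_\alpha$. We use the following standard fact [3, Chap. 2].

**(P)** Given the unprimed fields, the marked process $(w_\alpha Z_\alpha,X'^\alpha)$ has the law of $((\mathbb E'Z^n)^{1/n}w_\alpha,\widetilde X^\alpha)$. The marks $\widetilde X^\alpha$ are independent of each other and of $(w_\alpha)$, and each has the law of $X'$ reweighted by $Z^n$.

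Hence $N\Psi_N=\mathbb E\log\sum_\alpha w_\alpha Z_\alpha-\mathbb E\log\sum_\alpha w_\alpha$. Draw replicas $(\alpha^\ell,\sigma^\ell)$ from the associated Gibbs measure, and set $S_{\ell\ell'}=\mathbf 1\{\alpha^\ell=\alpha^{\ell'}\}$. By (P), $S_{12}=0$ with probability $n$. Gaussian integration by parts gives

$$\partial_{a_p}\Psi_N=a_p\big(1-\mathbb E\langle R_{12}^p\rangle\big),\qquad \partial_{c_p}\Psi_N=c_p\big(1-\mathbb E\langle R_{12}^pS_{12}\rangle\big).\tag{8}$$

In particular, the $\Psi_N$ are locally Lipschitz uniformly in $N$.

Let $\nu_N^{a,c}$ be the law of $R_{12}$ in this system. For $h>0$, convexity and (7) give

$$\frac{f_N(a)-f_N(a-he_p)-|c|^2/2}{h}\le\partial_{a_p}\Psi_N(a,c)\le\frac{f_N(a+he_p)-f_N(a)+|c|^2/2}{h}.$$

So $\partial_{a_p}\Psi_N(a,c)\to\partial f/\partial b_p$ when $N\to\infty$ and $(a,c)\to(b,0)$ jointly. By (8), the moments of $\nu_N^{a,c}$ of all orders $p\in\mathcal P$ converge. The constants and these powers span a dense subspace of $C[-1,1]$. There is therefore a measure $\mu$ such that

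$$\nu_N^{a,c}\to\mu\qquad\text{as }N\to\infty\text{ and }(a,c)\to(b,0)\text{ jointly}.\tag{9}$$

This includes $\mu_N=\nu_N^{b,0}\to\mu$.

For a measure $\nu$ with quantile function $q_\nu$, write $A(\nu)=\int_0^n\xi(q_\nu(x))dx$. This functional is weakly continuous. The next lemma is proved in the Appendix.

**Lemma 1.** *(i) In a generic system, $X_p(\sigma^1)/N\to b_p(1-\int t^pd\mu)$ in probability. Every limit of the overlap array satisfies the Ghirlanda–Guerra identities, and $\mu$ is supported on $[0,1]$.*

*(ii) Suppose that $\Psi_N\to\Psi$ pointwise, that all coordinates of $(a,c)$ are nonzero, and that all partial derivatives of $\Psi$ exist at $(a,c)$. Then every limit law of $(R_{12},S_{12})$ satisfies $\mathbb E[\xi(R_{12})(1-S_{12})]=A(\nu)$, where $\nu$ is its first marginal.*

Fix $\epsilon>0$. By (9), there is a neighborhood $U$ of $(b,0)$ on which $|A(\nu_N^{a,c})-A(\mu)|\le\epsilon$ for all large $N$. Take $s$ so small that $(\sqrt{1-t}\,b,\sqrt t\,b)$ lies in the interior of $U$ for $0\le t\le s$. From any given subsequence, extract a further one along which $\Psi_N\to\Psi$ pointwise.

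Obtain $a^*$ and $c^*$ from $b$ by multiplying all coordinates by independent uniform variables in $[1,1+\eta]$. For small $\eta$, the path $(\sqrt{1-t}\,a^*,\sqrt t\,c^*)$ stays in $U$ for $t\le s$. By convexity and Fubini's theorem, we can fix $a^*,c^*$ so that Lemma 1(ii) applies at almost every point of the path. By (8),

$$\frac d{dt}\Psi_N(\sqrt{1-t}\,a^*,\sqrt t\,c^*)=\frac12\mathbb E\langle\xi(R_{12})(1-S_{12})\rangle+O(\eta).$$

Integrate over $[0,s]$, let $N\to\infty$ by bounded convergence, and then let $\eta\to0$. We obtain

$$\left|\Psi(\sqrt{1-s}\,b,\sqrt s\,b)-f(b)-\tfrac s2A(\mu)\right|\le\tfrac12s\epsilon .$$

This proves (4). If $n>\mu(\{0\})$, then $A(\mu)>0$, and the last assertion of the theorem follows from (3). ∎

### B. Further thermodynamic constraints

**Lemma 2.** *Let the system be homogeneous and $0\le n<1$.*

*(i) Under $\mathbb E_n\langle\cdot\rangle$, we have $\operatorname{Var}\log Z\le N\xi(1)$ and $\operatorname{Var}X_p(\sigma^1)\le N$.*

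*(ii) For every real function $\varphi$ on $[-1,1]$,*

$$\mathbb E_n\sum_\sigma G(\sigma)\Big(\sum_\tau G(\tau)e^{\varphi(R(\sigma,\tau))}\Big)^{n-1}\le\exp\Big(-(1-n)\int\varphi\,d\mu_{N,n}\Big).\tag{10}$$

*(iii) For $n>0$ and $0\le s\le1$,*

$$\psi_N(n,s)-\psi_N(0)\ge s\,[\psi_N(n)-\psi_N(0)].\tag{11}$$

*Proof.* Write $X=\Gamma^{1/2}g$, where $\Gamma$ is the covariance matrix and $g\in\mathbb R^\Omega$ is standard Gaussian. The symmetry group acts by permuting the coordinates of $g$. When $X_p$ is needed separately, use one such vector for $X_p$ and another for the remaining terms.

Fix $o\in\Omega$. Let $Q_n$ be the law whose density with respect to the Gaussian measure is

$$|\Omega|\,e^{X(o)}Z^{n-1}/\mathbb EZ^n .$$

By transitivity, $\mathbb E_n\langle h(g,\sigma^1)\rangle=\int h(g,o)\,dQ_n$ for every function $h$ invariant under the simultaneous action on $g$ and $\sigma^1$. The density is log-concave, because $\log Z$ is convex and $n<1$.

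(i) The Brascamp–Lieb inequality [21] gives $\operatorname{Var}_{Q_n}h\le\int|\nabla h|^2dQ_n$. Now use $|\nabla\log Z|^2\le N\xi(1)$ and $|\nabla X_p(o)|^2=N$.

(ii) Replace $\varphi$ by $t\varphi$. The left side of (10) is then proportional to

$$\mathbb E\Big[e^{X(o)}\Big(\sum_\tau e^{X(\tau)+t\varphi(R(o,\tau))}\Big)^{n-1}\Big].$$

The integrand is jointly log-concave in $(g,t)$. Marginals of log-concave functions are log-concave by Prékopa's theorem [22], so the logarithm of the left side is concave in $t$. It vanishes at $t=0$, with derivative $-(1-n)\int\varphi\,d\mu_{N,n}$. Its tangent line, evaluated at $t=1$, gives (10).

(iii) Let $\gamma$ be the Gaussian law of $z=\sqrt{1-s}\,g$. With the disorder equal to $z+\sqrt s\,g'$, define

$$B_\sigma(z)=\mathbb E'[e^{X(\sigma)}Z^{n-1}],\qquad B(z)=\sum_\sigma B_\sigma(z)=\mathbb E'Z^n .$$

Each $B_\sigma$ is log-concave by Prékopa's theorem. Consider the probability measures

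$$\rho=\frac{|\Omega|B_o}{\mathbb EB}\,\gamma,\qquad \pi=\frac{|\Omega|B_o}{B}\,\gamma .$$

The potential of $\rho$ has Hessian at least $(1-s)^{-1}$. The Bakry–Émery logarithmic Sobolev inequality [23] therefore gives

$$\int\log\frac{d\pi}{d\rho}\,d\pi\le\frac{1-s}2\int\Big|\nabla\log\frac{d\pi}{d\rho}\Big|^2d\pi .$$

Here $d\pi/d\rho=\mathbb EB/B$, and invariant functions have the same mean under $\pi$ as under $\gamma$. Thus

$$\log\mathbb EB-\mathbb E\log B\le\frac{1-s}2\,\mathbb E|\nabla\log B|^2=(1-s)\frac d{ds}\mathbb E\log B,$$

where the equality follows from the heat equation. It follows that $[\psi_N(n)-\psi_N(n,s)]/(1-s)$ is nonincreasing in $s$. Comparing with $s=0$ gives (11). ∎

Since $I'(n)=nL''(n)$, part (i) and (1) imply

$$0\le\psi_N'(n)\le\xi(1)/2.\tag{12}$$

The next inequality needs no symmetry and no sign condition on the covariance.

**Lemma 3.** *For any Gaussian field $X$ with covariance $\Gamma$, and $0<n\le1$,*

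$$\mathbb E\Big(\sum_{\sigma,\tau}e^{X(\sigma)+X(\tau)-n\Gamma(\sigma,\tau)}\Big)^n\le(\mathbb EZ^n)^2.\tag{13}$$

*Proof.* Let $X^1,X^2$ be copies of $X$ with cross-covariance $t\Gamma$, and let $G_1,G_2$ be their Gibbs measures. Put

$$W_t=\sum_{\sigma,\tau}e^{X^1(\sigma)+X^2(\tau)-nt\Gamma(\sigma,\tau)}.$$

Let $\lambda$ be the Gibbs measure of $W_t$ on pairs, and let $\bar\lambda$ be the product of its two marginals. Gaussian interpolation gives

$$\frac d{dt}\mathbb EW_t^n=n\,\mathbb EW_t^n\big[\lambda(\Gamma)-(1-n)\bar\lambda(\Gamma)-n\lambda(\Gamma)\big]=n(1-n)\,\mathbb EW_t^n\big[\lambda(\Gamma)-\bar\lambda(\Gamma)\big].$$

By the Gibbs variational principle, $\lambda$ minimizes $nt\,\lambda(\Gamma)+D(\lambda\,\|\,G_1\otimes G_2)$, where $D$ is relative entropy. Replacing $\lambda$ by $\bar\lambda$ cannot increase the relative entropy with respect to a product measure. Hence $\lambda(\Gamma)\le\bar\lambda(\Gamma)$ for $t>0$. So $\mathbb EW_1^n\le\mathbb EW_0^n$, which is (13). ∎

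### C. The monotonicity breaking point

*Proof of Theorem 2.* Let

$$Y(\sigma)=G\{\tau:\xi(R(\sigma,\tau))\le\delta\}.$$

Inequality (13) can be written $\mathbb E_n[Z^n\langle e^{-nN\xi(R_{12})}\rangle^n]\le e^{L(n)}$. Jensen's inequality and (1) give

$$I(n)\le-n\,\mathbb E_n\log\langle e^{-nN\xi(R_{12})}\rangle\le n^2\delta N+n\,\mathbb E_n\langle\log(1/Y)\rangle.\tag{14}$$

Next apply (10) with $\varphi=a\mathbf 1\{\xi\le\delta\}$, where $a\ge0$. On the event $Y\le e^{-a}$, the inner sum is at most $2$. Therefore

$$\mathbb E_n\langle\mathbf 1\{Y\le e^{-a}\}\rangle\le2\exp\big(-a(1-n)\,\mu_{N,n}\{\xi\le\delta\}\big).\tag{15}$$

At $n=0$, integrating this tail gives $\mathbb E\langle Y^{-\theta}\rangle\le(m+\theta)/(m-\theta)$.

The joint law of the disorder and $\sigma^1$ under $\mathbb E_n\langle\cdot\rangle$ has relative entropy $I(n)$ with respect to the law under $\mathbb E\langle\cdot\rangle$. The entropy inequality yields

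$$\theta\,\mathbb E_n\langle\log(1/Y)\rangle\le I(n)+\log\frac{m+\theta}{m-\theta}.$$

Inserting this in (14) and solving for $I(n)$ proves (5).

Now let $N\to\infty$ and then $\delta\downarrow0$. We find $\psi_N'(n)\to0$ for every positive $n$ below $\lim_{\delta\downarrow0}\liminf_N\mu_N\{\xi\le\delta\}$. Integration in $n$, justified by (12), completes the proof. ∎

*Proof of Theorem 3.* Put $\hat\mu_{N,n}=n\delta_0+(1-n)\mu_{N,n}$. Integration by parts gives

$$\partial_{b_p}\psi_N(n)=\frac1N\mathbb E_n\langle X_p\rangle=b_p\Big(1-\int t^pd\hat\mu_{N,n}\Big).\tag{16}$$

Differentiating again and using Lemma 2(i), we get

$$0\le\partial_{b_p}^2\psi_N(n)=\frac1N\Big[\mathbb E_n\big(\langle X_p^2\rangle-\langle X_p\rangle^2\big)+n\operatorname{Var}_n\langle X_p\rangle\Big]\le1,\tag{17}$$

$$|\partial_n\partial_{b_p}\psi_N(n)|=\frac1N\big|\operatorname{Cov}_n(X_p(\sigma^1),\log Z)\big|\le\sqrt{\xi(1)}.\tag{18}$$

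These bounds use only homogeneity. At $n=0$, (17) shows that $f$ has partial derivatives everywhere, as claimed in Sec. II B.

(a) Theorems 1 and 2 give $n_m=\mu(\{0\})$. Combining (11) with (4) gives (6).

(b) Let $n\le n_m$ and $d_N=\psi_N(n)-\psi_N(0)$. Then $d_N\to0$, where the endpoint $n=n_m$ is covered by (12). As a function of $b_p$, $d_N$ is nonnegative and has second derivative at most $1$. Hence $(\partial_{b_p}d_N)^2\le2d_N\to0$. By (16), $\hat\mu_{N,n}$ and $\mu_N$ have the same limiting moments of all orders $p\in\mathcal P$. So $\hat\mu_{N,n}\to\mu$.

Let $n>n_m$, and suppose that $\psi_N'(n)\to0$ along a subsequence. Since $I$ is nondecreasing, $\psi_N'(t)\to0$ for all $0<t\le n$. By (12), $d_N\to0$ along that subsequence, which contradicts Theorem 1. We may therefore choose $0<\delta<\liminf\psi_N'(n)$. Equations (14) and (15) give

$$Nn^2\big(\psi_N'(n)-\delta\big)\le\frac{2n}{(1-n)\,\mu_{N,n}\{\xi\le\delta\}} .$$

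Thus $\mu_{N,n}\{\xi\le\delta\}=O(1/N)$.

(c) Let $h$ be continuous. By (16), (18) and polynomial approximation, the functions $n\mapsto\int h\,d\mu_{N,n}$ are equicontinuous on compact subsets of $[0,1)$. The system is therefore RS at $n_m$ itself. Part (b) gives $\mu=n_m\delta_0+(1-n_m)\delta_{q_1}$, and part (a) gives $q_1>0$. The Ghirlanda–Guerra identities determine the law of the whole array from $\mu$. For this $\mu$ it is the stated Poisson–Dirichlet law [3, Chap. 2].

(d) Markov's inequality for $Z^{n_m}$ bounds the probability by $e^{-n_myN+o(N)}$.

For the lower bound, fix $n'\in(n_m,1)$. By convexity and Theorem 1, there is $c>0$ such that

$$L'(n')-L'(0)\ge N[\psi_N(n')-\psi_N(0)]\ge cN$$

for large $N$. If $y+y^2<c$, choose $n\le n'$ with $L'(n)=L'(0)+(y+y^2)N$. By Lemma 2(i), the event $|\log Z-L'(n)|\le y^2N$ has probability at least $1/2$ under $\mathbb E_n$ for large $N$. Since $L(n)\ge nL'(0)$, its original probability is at least $\frac12e^{-n'(y+2y^2)N}$. Let $y\downarrow0$ and then $n'\downarrow n_m$. ∎

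### D. Counting the states

We prove Theorem 4. Put $V_\sigma=\{\tau:R(\sigma,\tau)>r\}$ and

$$\mathcal S_k(G)=\sum_\sigma G(\sigma)\min\{k,\,1/G(V_\sigma)\}.$$

For $k$ independent samples from any probability measure $G$,

$$\langle\mathcal R_k\rangle=\sum_\sigma G(\sigma)\frac{1-(1-G(V_\sigma))^k}{G(V_\sigma)}\in\big[\tfrac12\mathcal S_k(G),\ \mathcal S_k(G)\big].\tag{19}$$

(a) Apply (10) with $n=0$ and $\varphi(t)=(\log k)\mathbf 1\{t>r\}$. The inner sum is at most $2\max\{1,kG(V_\sigma)\}$. Hence $\mathbb E\mathcal S_k\le2k^{\mu_N([-1,r])}$, and (19) gives the claim.

(b) We lower the neighborhood of one sampled configuration and show that the resulting landscape has many states. These states were already present before the lowering.

Take $0<\eta<x/6$. Choose a continuity point $r'<r$ of $\mu$ with $x':=\mu([0,r'])\ge x-\eta$. By density, there is a polynomial $P(t)=c_0+\sum_{p\in\mathcal P}c_pt^p$ such that

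$$0\le P\le1+\eta\ \text{ on }[-1,1],\qquad P\le\eta\ \text{ on }[-1,r'],\qquad P\ge1\ \text{ on }[r,1].$$

The field $T=\sum_pc_pX_p/b_p$ has variance $uN$ for a constant $u$, and

$$\operatorname{Cov}(T(\sigma),X(\tau))=N\,[P(R(\sigma,\tau))-c_0].$$

By Lemma 1(i), $T(\sigma^1)/N\to P(1)-\int Pd\mu\ge x-2\eta$ in probability.

Assume $\epsilon u\le2\eta$. Put $j=\lfloor k^{1/(1+3\eta)}\rfloor$ and $\kappa=N^{-1}\log j$, so that $\kappa\le\epsilon$ for large $N$. Define the lowered measure

$$G^\sigma(\tau)\propto G(\tau)\,j^{-P(R(\sigma,\tau))}.$$

The weight $e^{\kappa T(\sigma)-\kappa^2uN/2}$ shifts $X$ by $\kappa N[P(R(\sigma,\cdot))-c_0]$, which turns $G^\sigma$ into $G$. For every function $h\ge0$, we therefore have

$$\begin{aligned}\mathbb E\sum_\sigma G(\sigma)\,h(G^\sigma)\,e^{\kappa T(\sigma)-\kappa^2uN/2}&=\mathbb E\,h(G)\sum_\sigma\frac{G(\sigma)\,j^{P(1)}}{\sum_\tau G(\tau)\,j^{P(R(\sigma,\tau))}}\\&\le j^\eta\,\mathbb E[h(G)\mathcal S_j(G)].\end{aligned}\tag{20}$$

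The inequality holds because the denominator is at least $\max\{1,jG(V_\sigma)\}$.

When $\sigma$ is drawn from $G$, the exponential on the left is at least $j^{x-4\eta}$ with probability tending to one. Taking $h=1$ gives $\mathbb E\mathcal S_j\ge j^{x-5\eta}/2$ for large $N$. By (19),

$$\mathbb E\langle\mathcal R_k\rangle\ge\mathbb E\langle\mathcal R_j\rangle\ge j^{x-5\eta}/4.\tag{21}$$

Taking $h=\mathbf 1\{\mathcal S_j\le j^{x-6\eta}\}$ gives

$$\mathbb P\big(\mathcal S_j(G^\sigma)\le j^{x-6\eta}\big)\le j^{-\eta}+o(1).\tag{22}$$

Deleting one sample changes $\mathcal D_j$ by at most one, and does not change it unless the sample belongs to a fixed optimal family. The Efron–Stein inequality thus bounds the sampling variance of $\mathcal D_j$ by its sampling mean. By (19) and (22), $j$ independent samples from $G^\sigma$ have $\mathcal D_j\ge j^{x-6\eta}/4$ with probability tending to one.

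It remains to find such samples among the original replicas. Let $Y'=G\{\tau:R(\sigma,\tau)\le r'\}$. For each fixed $i$, the Ghirlanda–Guerra identities give

$$\lim_{N\to\infty}\mathbb E\langle(1-Y')^i\rangle=\prod_{l=1}^i(1-x'/l).$$

The product tends to zero as $i\to\infty$, so $Y'\ge j^{-\eta}$ with probability tending to one. On that event, $G^\sigma\le j^{2\eta}G$.

Draw $k$ further replicas from $G$, and accept each replica $\tau$ with probability $G^\sigma(\tau)/(j^{2\eta}G(\tau))$. The accepted replicas are independent samples from $G^\sigma$. Their number is binomial with mean at least $j^{1+\eta}$, so it exceeds $j$ with probability tending to one. Hence $\mathcal D_k\ge j^{x-6\eta}/4$ with probability tending to one. Since $\eta$ is arbitrary, this and (21) prove (b). ∎

## IV. SUMMARY AND DISCUSSION

For generic homogeneous Gaussian systems, we have shown that the monotonicity breaking point is the probability that two replicas are orthogonal. The argument does not require the model to be solvable. Above $n_m$ the reweighted ensemble gives no weight to zero overlap. Below $n_m$, lowering $n$ only adds weight at zero overlap. This is why an RS description that is valid down to $n_m$ determines the equilibrium state, as proposed in [5,6].

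The results also show what form the construction must take on a lattice with Gaussian couplings. Suppose that $X_1$ depends on only $O(N)$ couplings. Dilating them by $1+h$ costs relative entropy $O(h^2N)$, so

$$\psi_N(n)\ge f_N(b+hb_1e_1)-O(h^2/n).$$

Thus $n_m=0$ whenever these couplings carry nonzero energy density. A thermodynamic test for RSB must then use (4). In a generic system, the limiting overlap is nonconstant exactly when the response in (4) is nonlinear in $n$.

The results have three limitations. First, the RS hypothesis in Theorem 3(c) is concentration of the overlap, and we have not derived it from local de Almeida–Thouless stability. Second, Theorem 4 gives matching exponents for the mean of $\mathcal R_k$, but only a lower bound for $\mathcal D_k$. Third, Theorems 1 and 4(b) apply to the finite-connectivity $\pm J$ model of [6] only after an arbitrarily weak generic Gaussian term is added. Lemmas 2 and 3 require Gaussian disorder, and discrete versions of them would be needed to extend our proof of Theorem 3 to that model.

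## APPENDIX: PROOF OF LEMMA 1

An exchangeable array $(U_{\ell\ell'})$ satisfies the Ghirlanda–Guerra identities if

$$k\,\mathbb E[F\,h(U_{1,k+1})]=\mathbb EF\;\mathbb Eh(U_{12})+\sum_{\ell=2}^k\mathbb E[F\,h(U_{1\ell})]\tag{23}$$

for all $k\ge2$, all bounded $h$, and all bounded functions $F$ of the entries with indices at most $k$. Consider a bounded, real, positive semidefinite array satisfying (23). It is ultrametric, meaning that $U_{23}\ge\min(U_{12},U_{13})$ almost surely [12]. Its entries are nonnegative, and the law of $U_{12}$ determines the law of its off-diagonal part [3, Chap. 2].

We prove (ii). By (2), the Efron–Stein inequality and Gaussian concentration, $(nN)^{-1}\log\mathbb E'Z^n$ has vanishing variance. By (P), $N^{-1}\log\sum_\alpha w_\alpha Z_\alpha$ therefore converges in probability to $\Psi$ at each value of the parameters. Hence

$$N^{-1}\log\langle e^{tX_p(\sigma^1)}\rangle\to\Psi(a+te_p,c)-\Psi(a,c)$$

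in probability. Differentiability and Chernoff's bound show that $X_p(\sigma^1)/N$ converges in probability to $\partial_{a_p}\Psi$. Integration by parts bounds its second moment, so it also converges in $L^1$. The same argument applies to $X_p'^{\alpha^1}(\sigma^1)/N$.

Let $F$ be a bounded continuous function of the arrays $R$ and $S$ on $k$ replicas. Integration by parts gives

$$\frac1N\mathbb E\langle FX_p(\sigma^1)\rangle=a_p\,\mathbb E\Big\langle F\Big(\sum_{\ell=1}^kR_{1\ell}^p-kR_{1,k+1}^p\Big)\Big\rangle .$$

The left side factorizes in the limit. Since $a_p\ne0$, every limit of the array $U=(R,S)$ satisfies (23) with $h=R^p$. The primed field gives the same identity with $h=R^pS$.

For $h=S$, the identity holds exactly. Indeed, by (P) the normalized weights of the labels are Poisson–Dirichlet and independent of the marks. If the first label has occurred $k_1$ times among $k$ replicas, it occurs next with probability $(k_1-n)/k$, which is (23).

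The functions $1$, $S$, $R^p$ and $R^pS$ span a dense subspace of $C([-1,1]\times\{0,1\})$. So (23) holds for all $h$. In particular, $R\ge0$, and both $R$ and $R+S$ are ultrametric.

Suppose that, for some $t$, both $\{S_{12}=1,R_{12}<t\}$ and $\{S_{12}=0,R_{12}>t\}$ have positive probability. By (23) with $k=2$, so does the event

$$S_{12}=1,\qquad S_{13}=0,\qquad R_{12}<t<R_{13}.$$

On this event $S_{23}=0$, and ultrametricity of $R$ gives $R_{23}=R_{12}$. The three entries of $R+S$ are then $R_{12}+1$, $R_{13}$ and $R_{12}$. Their minimum is attained only once, which contradicts ultrametricity of $R+S$.

The event $S_{12}=0$ therefore carries the lowest values of $R_{12}$. Its probability is $n$, so $\mathbb E[\xi(R_{12})(1-S_{12})]=A(\nu)$. This proves (ii).

Part (i) follows from the same concentration and integration-by-parts argument, applied to the original Gibbs measure with $f$ in place of $\Psi$. ∎
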